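# The Optimal Bayes Regret of Multi-Objective Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective Bayesian optimizer is judged by how well its $T$ evaluated points cover the Pareto front. Paria, Kandasamy and Póczos formalized this as the Bayes regret, took the best $T$-point set as the target, and showed that random scalarizations drive the regret to zero. We determine the optimal exponent of this regret under noisy evaluations. The result covers Matérn priors with smoothness $\nu>2$ and squared exponential priors, all input dimensions and numbers of objectives, and the linear, Tchebyshev and hypervolume criteria. We also find a sharp threshold. Above it, $T$ noisy evaluations achieve $1+o(1)$ times the regret of the best $T$ points chosen with full knowledge of the objectives. Below it, every algorithm loses a power of $T$, provided there are no more objectives than input dimensions. Finally, we prove that Thompson sampling and UCB with random scalarizations are polynomially suboptimal already for two objectives and a squared exponential prior.

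## 1 Introduction

Bayesian optimization (BO) uses a probabilistic model to decide where an expensive function should be evaluated next. When an experiment returns $K$ competing objectives $f=(f_1,\dots,f_K)$, no single input is best. The evaluated points should then contain a good candidate for each trade-off that the user may care about.

Paria et al. (2019) describe a trade-off by a scalarization $s_\lambda$ and the user by a distribution $p$ over $\lambda$. They score a finite subset $X$ of the domain $\mathcal X\subset\mathbb R^d$ by its *Bayes regret*
$$
R(X)=\mathbb E_{\lambda\sim p}\Big[\max_{x\in\mathcal X}s_\lambda(f(x))-\max_{x\in X}s_\lambda(f(x))\Big].\tag{1}
$$
Their target is the set $X^\star$ that minimizes (1) among sets of at most $T$ points. Their algorithm, MOBO-RS, draws a fresh $\lambda$ in each round and takes a Thompson sampling or UCB step for it. For weights in the simplex, their analysis gives an expected Bayes regret of
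$$
\tilde O\big(\sqrt{\gamma_T/T}+T^{-1/\max\{2,K-1\}}\big),\tag{2}
$$
where $\gamma_T$ is the maximum information gain.

This leaves three questions. What is the best possible rate? How close can a learner come to $X^\star$, whose definition requires knowing $f$? Are random scalarizations optimal? Our contributions answer them in turn.

1. **Optimal rates.** We give upper and lower bounds with the same exponent (Theorem 1). The lower bounds hold for all adaptive algorithms, in expectation under the prior itself. The exponent is attained by an algorithm that uses neither $p$ nor the scalarization.
2. **A threshold for matching $X^\star$.** When an explicit inequality holds, a learner attains the expected regret of $X^\star$ including its leading constant (Theorem 2). For hypervolume and $d\ge K$, this happens from three objectives on with the squared exponential kernel, and from four on with the Matérn-5/2 kernel.
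3. **Suboptimality of random scalarizations.** Under the squared exponential prior, small cumulative regret forces a lower bound on the Bayes regret (Theorem 3). With two objectives and Tchebyshev weights bounded away from zero, the optimal exponent is $1$, while that of MOBO-RS is at most $(d+3)/(2d+2)$.

### Related Work

Golovin and Zhang (2020) showed that hypervolume regret is a multiple of (1) for a particular scalarization. Chowdhury and Gopalan (2021) extended the random scalarization analysis to multi-task kernels. The closest work on optimal rates is Zhang (2024). It proves hypervolume regret $O(T^{-1/(K+1)})$ for known objectives, a similar bound for linear bandits, and a lower bound $\Omega(T^{-1/(K-1)})$ on one instance. That lower bound counts points and does not involve learning.

Approximating a *known* front is a classical problem, and our oracle exponents are the ones familiar from it (Dudley, 1974; Papadimitriou and Yannakakis, 2000; Auger et al., 2009). Wang et al. (2026) compete with the best set of a fixed size using noiseless evaluations. Our comparison set is as large as the whole evaluation budget.

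Zuluaga et al. (2013) and Nika et al. (2025) identify approximate Pareto sets by elimination, the latter on a tree of cells. Our first stage also eliminates cells, using gradients instead of values. For one objective, Scarlett (2018), Iwazaki (2025) and Takeno and Iwazaki (2026) use the geometry of sample paths to improve on information gain bounds. The role of gradient estimation in noisy optimization goes back at least to Polyak and Tsybakov (1990).

Our lower bounds use bump functions, as do Scarlett et al. (2017), but apply them to posterior variances. A conflict between cumulative and simple regret is known for finitely many arms (Bubeck et al., 2009) and for quadratic functions (Shamir, 2013).

## 2 Background

**Gaussian Processes.** Let $\mathcal X=[0,1]^d$ and $K\ge2$. The objectives are independent draws from $\mathcal{GP}(0,\kappa)$. The kernel is either Matérn with smoothness $\nu>2$, or squared exponential (SE), $\kappa(x,x')=e^{-|x-x'|^2/2\ell^2}$. Let $H$ be its reproducing kernel Hilbert space. We use the following standard facts (Bogachev, 1998; Wendland, 2005; Steinwart et al., 2006).

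- **(F1)** The spectral density $\hat\kappa$ is positive and continuous, and $\hat\kappa(\omega)\le C|\omega|^{-2\nu-d}$. For SE this holds with every finite $\nu$.
- **(F2)** Sample paths are $C^2$. The norm $M=\|f\|_{C^2}=\max_{k,x}\max\{|f_k|,|\nabla f_k|,\|\nabla^2f_k\|\}$ satisfies $\mathbb P(M>t)\le Ce^{-ct^2}$.
- **(F3)** For Matérn, $H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. For SE, the functions $e^{-|x|^2/2\ell^2}(x/\ell)^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $H$. In both cases $H$ is dense in $C^2(\mathcal X)$, so every $C^2$ ball has positive prior probability.

**Bayesian Optimization.** In round $t$ an algorithm chooses $x_t$ and observes $f(x_t)$ plus independent $\mathcal N(0,\sigma^2I_K)$ noise, where $\sigma>0$. It may be randomized, and it may know $T$, the prior and $p$. We write $X_T=\{x_1,\dots,x_T\}$.

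Given the past and $x_t$, the vectors $\nabla f_k(x_t)$ are independent Gaussians with a common covariance $\Sigma_t$. The posterior covariance operator on $H$ is the inverse of $I+\sigma^{-2}\sum_{i<t}\kappa(x_i,\cdot)\otimes\kappa(x_i,\cdot)$. By Cauchy–Schwarz, for every $v\in\mathbb R^d$ and nonzero $g\in H$,
$$
v^\top\Sigma_tv\ \ge\ \frac{(v\cdot\nabla g(x_t))^2}{\|g\|_H^2+\sigma^{-2}\sum_{i<t}g(x_i)^2}.\tag{3}
$$

**Notation.** Vector inequalities are coordinatewise, $\mathbf 1=(1,\dots,1)$, and $\bar f=K^{-1}\sum_kf_k$. Positive constants $c,C$ may change from line to line. They may depend on the fixed problem parameters but not on $T$, which is assumed large. The notation $\tilde O$ hides powers of $\ln T$. A quantity is *negligible* if it decays faster than every power of $T$.

## 3 Our Approach

We first fix the criteria and benchmarks, then describe the relevant geometry, and finally give the algorithms.

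### 3.1 Bayes Regret

Let $\Lambda$ be the probability simplex in $\mathbb R^K$, and fix a reference point $z\in\mathbb R^K$. We assume that $p$ has a density that is bounded below by a positive constant on some nonempty open subset of $\Lambda$.

The *linear* and *Tchebyshev* criteria are (1) with $s_\lambda(y)=\lambda\cdot y$ and $s_\lambda(y)=\min_k\lambda_k(y_k-z_k)$. The *hypervolume* criterion is $R(X)=\operatorname{vol}(G(X)\cap\{y\ge z\})$, where
$$
G(X)=\{y\in\mathbb R^K:\ y\le f(x)\text{ for some }x\in\mathcal X\text{ but for no }x\in X\}.
$$
As in Paria et al. (2019) and the noisy benchmarks of Daulton et al. (2021), the evaluated points are scored by their true values. We write $R(X;f)$ and $G(X;f)$ when $f$ needs to be shown.

We compare the best learner with an oracle that knows $f$:
$$
\mathcal R^{\rm opt}(T)=\inf_{\text{algorithms}}\mathbb E\,R(X_T),\qquad
\mathcal R^{\rm orc}(T)=\mathbb E\min_{|X|\le T}R(X).
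$$

Two further quantities are useful. They are the Pareto gap of a point (Drugan and Nowé, 2013) and the covering error of a set:
$$
\operatorname{gap}(x)=\max_{x'\in\mathcal X}\min_k\,(f_k(x')-f_k(x)),\qquad
\mathcal E(X)=\max_{x\in\mathcal X}\min_{x'\in X}\max_k\,(f_k(x)-f_k(x')).
$$
Both lie in $[0,2M]$. A maximizer $x'$ in the definition of $\operatorname{gap}(x)$ has gap zero and satisfies $f(x')\ge f(x)+\operatorname{gap}(x)\mathbf 1$.

The linear and Tchebyshev regrets are at most $\mathcal E(X)$. The set $G(X)$ meets each line parallel to $\mathbf 1$ in a segment of $\ell_\infty$-length at most $\mathcal E(X)$. Hence the hypervolume regret is at most $C(1+M)^{K-1}\mathcal E(X)$.

### 3.2 Pareto Critical Points

For $J\subseteq[d]$, let $\nabla_J$ denote the gradient in the coordinates $J$. Define
$$
\phi_J(x)=\min_{\alpha\in\Lambda}\Big|\sum_k\alpha_k\nabla_Jf_k(x)\Big|,\qquad \phi_\emptyset=0,\qquad\phi=\phi_{[d]}.
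$$
This is the criticality measure of Fliege and Svaiter (2000). It is $M$-Lipschitz, and it changes by at most $\delta$ if each gradient does. The minimizing vector $v=\sum_k\alpha_k\nabla_Jf_k(x)$ satisfies
$$
v\cdot\nabla_Jf_k(x)\ge|v|^2\quad\text{for all }k.\tag{4}
$$
Hence a point of gap zero has $\phi_J=0$, where $J$ is the set of its coordinates that lie in $(0,1)$.

The intuition behind our rates is as follows. Generically the critical set has dimension $m=\min\{K-1,d\}$ (Smale, 1973). At a critical point there are $d-m$ directions in which all objectives are flat to first order. An error of $r$ in those directions costs only $r^2$. A learner therefore needs to locate the critical set, which is a matter of gradients, and then cover a thin tube around it. It never needs to estimate the objective values as accurately as the final regret.

### 3.3 Algorithms

Let $L=\ln T$. For the SE kernel, $\nu>2$ is a tuning parameter. For a closed dyadic cube $Q\subseteq\mathcal X$, let $J(Q)$ be the set of coordinates in which the side of $Q$ contains neither $0$ nor $1$.

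Pareto optimal points can lie on or near the boundary of $\mathcal X$, so we use several sampling measures. For $I\subseteq J\subseteq[d]$ and $r\le1/2$, let $\mu_{J,I,r}$ be the product measure whose $i$th factor is uniform on

- $\{0,1\}$ if $i\notin J$,
- $[0,r]\cup[1-r,1]$ if $i\in I$,
- $[0,1]$ if $i\in J\setminus I$.

We write $\mu_J$ when $I=\emptyset$.

> **Algorithm 1: Localize and Cover**
>
> *Stage 1.* Start with the single active cube $\mathcal X$. At level $h=1,\frac12,\frac14,\dots$, do the following for each active cube $Q$ of side $h$.
>
> 1. Evaluate $f$ exactly $\lceil h^{-2\nu}\rceil$ times at each node of the equispaced grid in $Q$ with $\lceil\nu\rceil+1$ nodes per side.
> 2. Let $\hat f$ be the tensor-product polynomial that interpolates the averages. Compute $\hat\phi_J$ from $\hat f$.
> 3. If $\min_Q\hat\phi_{J(Q)}\le3Lh$, retain $Q$ and make its $2^d$ children active at the next level.
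>
> Stop before any level that would take the total cost above $T/2$. Let $A_h$ be the union of the active cubes of level $h$.
>
> *Stage 2.* For each completed level $h$, each dyadic $r\in[T^{-2},\min\{h,\frac12\}]$ and each $I\subseteq J\subseteq[d]$, use the level-$h$ estimates to form
> $$S=\{x\in A_h:\hat\phi_J(x)\le r+Lh^{\nu-1}\}.$$
> If $\mu_{J,I,r}(S)>0$, evaluate $\lfloor T/L^3\rfloor$ independent points from $\mu_{J,I,r}(\cdot\mid S)$.

On a face shared by several cubes, any of their estimates may be used. Stage 2 has $O(L^2)$ batches, so the total budget is at most $T$.

> **Algorithm 2: Thompson Sampling of the Optimal Set**
>
> 1. Run Algorithm 1 with a budget $T_1<T$, and let $Y$ be the set it evaluates.
> 2. Draw $f'$ from the posterior. Let $X'$ be a $T$-tuple of points minimizing $R(\cdot\,;f')$.
> 3. Evaluate $T-T_1$ entries of $X'$, chosen uniformly without replacement.

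Choosing a batch by its quality under one posterior draw is an existing idea (Bradford et al., 2018). The analysis uses the exchangeability of $f$ and $f'$, as in Russo and Van Roy (2014).

### 3.4 Computational Complexity

Our results concern the number of evaluations. Algorithm 1 works with polynomials of fixed degree on at most $T$ cubes, but its constants grow at least exponentially in $d$. Algorithm 2 assumes one exact solution of the oracle's own optimization problem. We make no claim of practical efficiency for either.

## 4 Regret Bounds

Put $m=\min\{K-1,d\}$ and $q=d-m$. Define
$$
D=\begin{cases}m&\text{linear},\\2m&\text{Tchebyshev or hypervolume},\end{cases}
\qquad
\theta=\begin{cases}\dfrac{2(\nu-1)}{2\nu+m}&\text{Matérn},\\[2mm]1&\text{SE}.\end{cases}
$$
Informally, an oracle needs $r^{-D}$ points to reach regret $r^2$, and a learner can locate the critical set to within $T^{-\theta/2}$. If this uncertainty exceeds $r$, covering it costs a further factor $(T^{-\theta/2}/r)^q$. This suggests the exponent
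$$
a=\min\Big\{\frac2D,\ \frac{2+q\theta}{D+q}\Big\}.\tag{5}
$$

**Theorem 1.** *For each of the three criteria,*
$$
cT^{-2/D}\le\mathcal R^{\rm orc}(T)\le\tilde O(T^{-2/D}),\qquad
cT^{-a}\le\mathcal R^{\rm opt}(T)\le\tilde O(T^{-a}).
$$
*For SE, the last bound reads $T^{-a+o(1)}$. Algorithm 1 attains it for all three criteria at once, with $\nu$ taken arbitrarily large in the SE case. The upper bound with $D=2m$ also holds for every family of monotone, uniformly Lipschitz scalarizations and every $p$.*

When $q\ge1$, the learner's exponent equals the oracle's exactly when $\theta\ge2/D$. If this inequality is strict, even the leading constants agree.

**Theorem 2.**

*(i) Suppose $\theta>2/D$. For the Tchebyshev criterion, suppose also that the density of $p$ is Lipschitz on $\Lambda$. Then Algorithm 2, with a suitable $T_1=o(T)$, satisfies*
$$
\mathbb E\,R(X_T)\le(1+T^{-c})\,\mathcal R^{\rm orc}(T).
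$$

*(ii) Suppose $\theta<2/D$ and $K\le d$. Then every algorithm has $\mathbb E\,R(X_T)\ge T^{c}\,\mathcal R^{\rm orc}(T)$.*

For Matérn kernels, the condition in (i) is $2\nu(m-1)>3m$ for Tchebyshev and hypervolume, and $\nu(m-2)>2m$ for linear scalarizations.

Table 1 gives examples. The column for (2) uses $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ for Matérn (Vakili et al., 2021) and $\gamma_T=O(\ln^{d+1}T)$ for SE (Srinivas et al., 2010).

**Table 1.** Regret exponents for $d=4$; larger is better. A star marks the cases covered by Theorem 2(i).

| Kernel | $K$ | Bound (2) | Optimal, linear | Optimal, Tchebyshev and hypervolume |
|---|---|---|---|---|
| Matérn-5/2 | 2 | 5/18 | 7/8 | 7/10 |
| Matérn-5/2 | 3 | 5/18 | 5/7 | 10/21 |
| Matérn-5/2 | 4 | 5/18 | 19/32 | 1/3 ★ |
| SE | 2 | 1/2 | 5/4 | 1 |
| SE | 3 | 1/2 | 1 | 1/2 ★ |
| SE | 4 | 1/3 | 2/3 ★ | 1/3 ★ |

Locating the critical set requires evaluations away from it. The next theorem gives the cost of avoiding such evaluations.

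**Theorem 3.** *Let $\kappa$ be SE, $K\le d$ and $b\in(0,1]$. Every algorithm with $\mathbb E\sum_{t\le T}\min\{1,\operatorname{gap}(x_t)\}\le T^b$ satisfies, for each of the three criteria,*
$$
\mathbb E\,R(X_T)\ge cT^{-(2+qb)/(D+q)}.
$$

**Corollary 4.** *Let $\kappa$ be SE and $K\le d$. MOBO-RS, with Thompson sampling or with UCB tuned as in its regret analysis, obeys the lower bound of Theorem 3*

- *for every $b>1/2$, with linear scalarizations or with Tchebyshev weights bounded away from zero;*
- *for every $b>3/4$, with Tchebyshev weights of bounded density.*

*In these cases it is polynomially suboptimal for the linear criterion when $K\le4$, and for the Tchebyshev criterion when $K=2$.*

Complete proofs are in the appendix.

## 5 Conclusion

The optimal Bayes regret is governed by the cost of covering the front and the cost of locating the Pareto set. With enough objectives the first dominates, and not knowing $f$ costs nothing to leading order. With few objectives the second can dominate, and an algorithm with small cumulative regret can be polynomially suboptimal.

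We have not removed the logarithmic factors from the upper bounds of Theorem 1, or the factor $T^{o(1)}$ for SE. In the cases outside Theorem 2, such as $\theta=2/D$, we show only that the ratio to the oracle is $T^{o(1)}$. Priors with $\nu\le2$, and practical acquisition functions that attain (5), are left open.

# Appendix

## A Proofs

Sections A.1 and A.2 prove Theorem 1, which implies Theorem 2(ii). Section A.3 proves Theorem 3 and Corollary 4. Section A.4 proves Theorem 2(i), using two lemmas from Section A.5.

### A.1 Upper Bounds

For SE, in this subsection we fix a finite $\nu$ and use the Matérn value of $\theta$. Letting $\nu\to\infty$ then gives the stated result.

Let $\mathcal A$ be the event that $M\le L$ and that, on every cube of side $h$ sampled in Stage 1 and for all $k$,
$$
|f_k-\hat f_k|\le Lh^\nu,\qquad|\nabla f_k-\nabla\hat f_k|\le Lh^{\nu-1}.
$$

**Lemma 5.** *$\mathbb P(\mathcal A^c)$ is negligible.*

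*Proof.* Corner cubes are always retained, so every completed level has $h^{-2\nu}\le T$. There are polynomially many cubes of these sizes. Generate the noise for each of them in advance.

Let $I_Q$ be the interpolation operator on $Q$. It reproduces polynomials of degree $\lceil\nu\rceil$, and $|\partial^\alpha I_Qg|\le Ch^{-|\alpha|}\sup_Q|g|$. Take $g(x)=e^{i\omega\cdot x}$ and $|\alpha|\le1$. Using Taylor's theorem when $h|\omega|\le1$ and the triangle inequality otherwise, we get on $Q$
$$
|\partial^\alpha(g-I_Qg)|\le Ch^{-|\alpha|}\min\{(h|\omega|)^{\lceil\nu\rceil+1},\,h|\omega|\}.
$$
Integrating the square against $\hat\kappa$ and using (F1) shows that $\partial^\alpha(f_k-I_Qf_k)(x)$ has variance at most $Ch^{2\nu-2|\alpha|}$. The interpolated noise obeys the same bound.

Gaussian tails and a union bound give both inequalities, with $L/2$ in place of $L$, on a grid of mesh $T^{-3}$ in each cube. The failure probability is negligible. Outside another negligible event, $M$ and all noise averages are at most $L$ in absolute value. The second derivatives of $f-\hat f$ are then at most $CLh^{-2}$, and the inequalities extend from the grid to the cube. ∎

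Put $m_J=\min\{|J|,K-1\}\le m$ and $q_J=|J|-m_J\le q$.

**Lemma 6.** *For all $\rho>0$,*
$$
\mathbb E\,\mu_{J,I,r}\{\phi_J\le\rho\}\le C\rho^{q_J},\qquad
\mathbb E\big[\mu_J\{\phi_J\le\rho\}^2\big]\le C\rho^{2q_J}.
$$

*Proof.* Assume $q_J\ge1$, since otherwise there is nothing to prove. Condition on the differences $f_k-f_1$, which are independent of $\bar f$. For each $x$, choose a $q_J$-dimensional subspace of $\mathbb R^J$ orthogonal to all $\nabla_J(f_k-f_1)(x)$. If $\phi_J(x)\le\rho$, the projection of $\nabla_J\bar f(x)$ onto this subspace has norm at most $\rho$. As $\nabla\bar f(x)$ is a nondegenerate Gaussian, this has probability at most $C\rho^{q_J}$. The first bound follows.

For the second, let $\delta=x'-x$ and $u,v\in\mathbb R^d$. Keeping only the imaginary part in the spectral representation gives
$$
\begin{aligned}
\operatorname{Var}\big(u\cdot\nabla\bar f(x)+v\cdot\nabla\bar f(x')\big)
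&=\frac1K\int|u\cdot\omega+(v\cdot\omega)e^{i\omega\cdot\delta}|^2\hat\kappa(\omega)\,d\omega\\
&\ge c\int_{|\omega|\le d^{-1/2}}(v\cdot\omega)^2(\delta\cdot\omega)^2\,d\omega\ \ge\ c|v|^2|\delta|^2.
\end{aligned}
$$
So the covariance of $\nabla\bar f(x')$ given $\nabla\bar f(x)$ is at least $c|\delta|^2$ times the identity. Therefore
$$
\mathbb P(\phi_J(x)\le\rho,\ \phi_J(x')\le\rho)\le C\rho^{2q_J}|x-x'|^{-q_J}.
$$
This is integrable against $\mu_J\otimes\mu_J$ because $q_J<|J|$. ∎

**Lemma 7.** *On $\mathcal A$, every completed level satisfies $A_h\supseteq\{\operatorname{gap}\le h^2\}$. For each dyadic $h\le1$, the probability that level $h$ is not completed is $\tilde O\big((h^{-2\nu-m}/T)^2\big)$.*

*Proof.* Work on $\mathcal A$. Let $x$ lie in an active cube $Q$ of side $h$, and put $J=J(Q)$. A step of length $h$ in the coordinates $J$ stays in $\mathcal X$. Taking this step in the direction given by (4) shows that
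$$
\operatorname{gap}(x)\ge h\phi_J(x)-Lh^2/2.
$$
If $\operatorname{gap}(x)\le h^2$, then $\hat\phi_J(x)\le h+Lh/2+Lh^{\nu-1}\le3Lh$, so $Q$ is retained. Induction over the levels proves the first claim.

Conversely, $\phi_{J(Q)}\le CLh$ throughout a retained cube $Q$. Cubes with $J(Q)=J$ have $\mu_J$-measure at least $2^{-d}h^{|J|}$ and overlap in null sets. The number retained at level $h$ is therefore at most
$$
N_h=2^d\sum_Jh^{-|J|}\mu_J\{\phi_J\le CLh\}.
$$
By Lemma 6, $N_h$ has $L^2$ norm $\tilde O(h^{-m})$. If level $h$ is not completed, then $C+C\sum_{h'\ge2h}N_{h'}(h')^{-2\nu}>T/2$, where the sum is over dyadic $h'\le1$. The left side has $L^2$ norm $\tilde O(h^{-2\nu-m})$. Apply Markov's inequality to its square. ∎

**Lemma 8.** *Algorithm 1 has the following properties, uniformly in $\epsilon>0$ and $\lambda\in\Lambda$.*

*(i) With $D=2m$, $\ \mathbb P(\mathcal E(X_T)>\epsilon)=\tilde O(\epsilon^{-1/a}/T)$.*

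*(ii) With $D=m$, $\ \mathbb P(\max_{\mathcal X}\lambda\cdot f-\max_{X_T}\lambda\cdot f>\epsilon)=\tilde O\big((\epsilon^{-1/a}/T)^2\big)$.*

*Proof.* It suffices to treat $T^{-a}\le\epsilon\le1/2$. Smaller values are trivial, values up to $2L$ follow by monotonicity, and larger values follow from (F2).

Choose a dyadic $r$ with $2r^2\le\epsilon<8r^2$. Let $h$ be the smallest dyadic number that is at least $\max\{r,r^{2/(a(2\nu+m))}\}$, and put $\rho=r+2Lh^{\nu-1}$. Then $\rho=\tilde O(r+r^{\theta/a})$. By (5), $D\le2/a$ and $D+q-q\theta/a\le2/a$. Hence
$$
h^{-2\nu-m}\le r^{-2/a},\qquad r^{-D}(\rho/r)^q=\tilde O(r^{-2/a}).\tag{6}
$$
By Lemmas 5 and 7 we may assume that $\mathcal A$ holds and that level $h$ is completed. The Stage 2 set for $(h,r,J)$ then satisfies
$$
\{\operatorname{gap}\le r^2,\ \phi_J\le r\}\subseteq S\subseteq\{\phi_J\le\rho\}.\tag{7}
$$

*(i)* Let $x^*$ have gap zero. Let $J$ be the set of its coordinates in $(0,1)$, and let $I\subseteq J$ consist of those at distance less than $r$ from $\{0,1\}$. Since $\phi_J(x^*)=0$, the span $F$ of the vectors $\nabla_{J\setminus I}f_k(x^*)$ has dimension at most $m_J$.

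Consider the points $x=x^*+v$ in the support of $\mu_{J,I,r}$ such that:

- $v_i=0$ for $i\notin J$, and $|v_i|\le r^2/(4dL)$ for $i\in I$;
- the component of $v_{J\setminus I}$ in $F$ has norm at most $r^2/(4L)$;
- its component orthogonal to $F$ has norm at most $r/(2L)$.

These points have $\mu_{J,I,r}$-measure at least $cL^{-d}r^{|J|+m_J}=cL^{-d}r^{2m_J+q_J}$. Each has $|v|\le r/L$ and $|\nabla f_k(x^*)\cdot v|\le r^2/2$. Thus $f(x)\ge f(x^*)-r^2\mathbf 1$, which gives $\operatorname{gap}(x)\le r^2$. Also $\phi_J(x)\le r$.

By (7), one draw from $\mu_{J,I,r}(\cdot\mid S)$ is such a point with probability at least
$$
cL^{-d}\,r^{D}(r/\rho)^q/Z,\qquad Z=\sum_{I\subseteq J\subseteq[d]}\rho^{-q_J}\mu_{J,I,r}\{\phi_J\le\rho\}.\tag{8}
$$
Lemma 6 gives $\mathbb EZ\le C$. By (6) and Markov's inequality, the bound (8) exceeds $L^5/T$ except with probability $\tilde O(r^{-2/a}/T)$. When it does, the batch contains no such point with conditional probability at most $e^{-L^2/2}$.

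Take a union bound over $x^*$ in an $(r^2/L)$-net of the points of gap zero. This net has polynomial size. Every point is weakly dominated by a point of gap zero, so $\mathcal E(X_T)\le2r^2$ outside a further negligible event.

*(ii)* Let $x^*$ maximize $\lambda\cdot f$, and define $J$ as before, so that $\nabla_J(\lambda\cdot f)(x^*)=0$. Consider the points $x^*+v\in\mathcal X$ with $v$ supported on $J$ and $|v|\le r/L$. They have regret at most $r^2$ for $\lambda$, hence gap at most $r^2$. They also have $\phi_J\le r$, and their $\mu_J$-measure is at least $cL^{-d}r^{m_J+q_J}$.

So (8) holds with $D=m$ and with only the terms $I=\emptyset$ in $Z$. Now $\mathbb EZ^2\le C$, and we conclude as in (i) using the second moment. ∎

We have $a\le1$ in (i) and $a\le2$ in (ii). Integrating either tail over $(0,2L]$ therefore gives $\tilde O(T^{-a})$. The event $M>L$ contributes negligibly. This proves the upper bounds on $\mathcal R^{\rm opt}$, by the comparisons in Section 3.1. It also covers all monotone, uniformly Lipschitz scalarizations, for which $R\le C\mathcal E$.

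An oracle can run Stage 2 with $S=\{\phi_J\le r\}$. The same proof with $\rho=r$ gives $\mathcal R^{\rm orc}(T)=\tilde O(T^{-2/D})$.

### A.2 Lower Bounds

Fix $\epsilon\in(0,1/4]$. Say that $x$ *serves* $\lambda$ if $s_\lambda(f(x))\ge\max_{\mathcal X}s_\lambda(f)-\epsilon$. For the hypervolume criterion, use the Tchebyshev scalarization in this definition.

**Lemma 9.** *There are an event $\mathcal G$ of positive probability and a nonempty open set $U\subset\Lambda$, neither depending on $\epsilon$, such that the following hold on $\mathcal G$.*

*(a) $\phi(x)^2\le8\operatorname{gap}(x)$ for all $x$. If $x$ serves some $\lambda\in U$, then $\phi(x)\le C\sqrt\epsilon$.*

*(b) The points within distance $\rho\ge0$ of any $x_0\in\mathcal X$ together serve a subset of $U$ of Lebesgue measure at most $C(\rho^m+\epsilon^{D/2})$.*

*(c) If $X$ serves at most half of $U$, then $R(X)\ge c\epsilon$.*

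*Proof.* Choose $\lambda^0$ in the interior of $\Lambda$ near which the density of $p$ is bounded below. Choose affinely independent interior points $x^{(1)},\dots,x^{(m+1)}$ of $\mathcal X$, with mean $\bar x$. Put $x^{(k)}=\bar x$ for $k>m+1$.

Let $f_k^0(x)$ be $-|x-x^{(k)}|^2$ plus a constant. Choose the constants so that $\lambda^0_k(f_k^0(\bar x)-z_k)$ equals $1$ for $k\le m+1$ and $2$ otherwise. Let $\mathcal G=\{\|f-f^0\|_{C^2}\le\delta\}$ for a small fixed $\delta>0$, and let $U$ be a small ball around $\lambda^0$. By (F3), $\mathbb P(\mathcal G)>0$. On $\mathcal G$, each $f_k$ is concave and has Hessian norm at most $4$.

*(a)* Each point $x+\nabla f_k(x)/2$ is close to $x^{(k)}$ and so lies in $\mathcal X$. Hence $x+v/4\in\mathcal X$ for every convex combination $v$ of the gradients. For the vector $v$ in (4), this step increases every objective by at least $|v|^2/4-|v|^2/8$. This proves the first claim. The second follows because a point serving $\lambda$ has gap at most $\epsilon/\min_k\lambda_k$.

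*(b), linear case.* The same step, applied to $\lambda\cdot f$, shows that a point serving $\lambda$ has $|\nabla(\lambda\cdot f)|\le\sqrt{8\epsilon}$. Thus
$$
\Big|\sum_k\lambda_k\nabla f_k(x_0)\Big|\le\sqrt{8\epsilon}+4\rho.
$$
As an affine function of $\lambda\in\Lambda$, this sum is close to $2\sum_k\lambda_kx^{(k)}-2x_0$. Its linear part therefore has $m$ singular values bounded below. So the weights in question have measure at most $C(\sqrt\epsilon+\rho)^m$.

*(b), Tchebyshev case.* Put $u_k=\lambda_k(f_k-z_k)$. By concavity and the minimax theorem,
$$
V:=\max_x\min_ku_k(x)=\min_{\alpha\in\Lambda}\max_x\sum_k\alpha_ku_k(x).
$$
At $(f^0,\lambda^0)$ we have $V=1$. It is attained by $x=\bar x$ and by $\alpha_k\propto1/\lambda_k^0$ for $k\le m+1$, with the other $\alpha_k$ zero. This minimizer $\alpha$ is unique. Indeed, any minimizer must vanish for $k>m+1$ and must make $\bar x$ stationary, and affine independence then determines it.

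By compactness, if $\delta$ and $U$ are small, then $V\in[1/2,2]$ and every minimizer has $\alpha_k\ge c$ for $k\le m+1$. Suppose $x$ serves $\lambda$. The numbers $u_k(x)-V+\epsilon$ are nonnegative, and their $\alpha$-average is at most $\epsilon$. If also $|x-x_0|\le\rho$, it follows that
$$
|\lambda_k(f_k(x_0)-z_k)-V|\le C(\epsilon+\rho)\qquad(k\le m+1).
$$
We may assume that $\epsilon+\rho$ is small. Each of the $m$ ratios $\lambda_k/\lambda_1$, $2\le k\le m+1$, then lies within $C(\epsilon+\rho)$ of a number determined by $f(x_0)$. The ratios $(\lambda_k/\lambda_1)_{k\ge2}$ are smooth coordinates on $U$. So the measure is at most $C(\epsilon+\rho)^m$.

*(c)* For (1), this follows from the lower bound on the density. For hypervolume, write $r/\lambda=(r/\lambda_k)_k$. If $\lambda\in U$ is not served, then $z+r/\lambda\in G(X)$ for all $r\in[V-\epsilon,V]$, and these points lie above $z$. The map $(\lambda,r)\mapsto z+r/\lambda$ is injective on $U\times[1/4,2]$, with Jacobian bounded below. ∎

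By (b) with $\rho=0$, any $T$ points serve measure at most $CT\epsilon^{D/2}$. Taking $\epsilon=cT^{-2/D}$ and using (c) gives
$$
\mathcal R^{\rm opt}(T)\ge\mathcal R^{\rm orc}(T)\ge cT^{-2/D}.
$$

Now let $q\ge1$, so that $m=K-1$. Let $\mathcal N_t$ be the subspace orthogonal to all $\nabla(f_k-f_1)(x_t)$. Its dimension is at least $q$. Call round $t$ *$s$-blind* if $v^\top\Sigma_tv\ge s^2$ for every unit vector $v\in\mathcal N_t$.

**Lemma 10.** *For every $c_0>0$ there is $c_1>0$ with the following property. Let $0<s\le1$ and $\epsilon=c_1(s^q/T)^{2/(D+q)}$. Suppose that, on an event $\mathcal G'\subseteq\mathcal G$ of probability at least $c_0$, the rounds that are not $s$-blind serve at most a quarter of $U$. Then $\mathbb E\,R(X_T)\ge c\epsilon$.*

*Proof.* Given the past and $x_t$, the gradients at $x_t$ are independent with the same covariance. So $\nabla\bar f(x_t)$ has covariance $\Sigma_t/K$ and is independent of their differences. Conditioning on these differences fixes $\mathcal N_t$ and determines whether the round is blind. The projection of $\nabla\bar f(x_t)$ onto $\mathcal N_t$ has norm at most $\phi(x_t)$. Hence
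$$
\mathbb P\big(t\text{ is }s\text{-blind},\ \phi(x_t)\le C\sqrt\epsilon\big)\le C(\sqrt\epsilon/s)^q.
$$
By Lemma 9(a,b), the measure served by blind rounds, multiplied by the indicator of $\mathcal G$, has expectation at most
$$
CT\epsilon^{(D+q)/2}s^{-q}=Cc_1^{(D+q)/2}.
$$
For small $c_1$, it exceeds a quarter of the measure of $U$ with probability at most $c_0/2$. Lemma 9(c) finishes the proof. ∎

It remains to apply Lemma 10 with $s^2=cT^{-\theta}$ when $a<2/D$. In that case $a=(2+q\theta)/(D+q)>\theta$, and $\epsilon$ is of order $T^{-a}$.

*SE kernel.* For a unit vector $v$, apply (3) with $g(x)=v\cdot(x-x_t)\,\kappa(x,x_t)$. Its norm and values are bounded, and $v\cdot\nabla g(x_t)=1$. So every round is blind with $s^2=c/T$.

*Matérn kernel.* Put $h=c_2T^{-1/(2\nu+m)}$. Call $t$ *crowded* if more than $h^{-2\nu}$ of the $T$ evaluations lie within distance $h$ of $x_t$.

Take a maximal collection of crowded points with mutual distances above $2h$. It has at most $Th^{2\nu}$ members, and the balls of radius $2h$ around them cover all crowded points. Since $a>\theta>2/(2\nu+m)$, we have $\epsilon^{D/2}\le h^m$ for large $T$. By Lemma 9(b), the crowded rounds serve measure at most $CTh^{2\nu+m}$. This is at most a quarter of $U$ if $c_2$ is small.

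If $t$ is not crowded, apply (3) with $g(x)=v\cdot(x-x_t)\,\chi((x-x_t)/h)$. Here $\chi$ is smooth, is supported in the unit ball, and has $\chi(0)=1$. Sobolev scaling gives $\|g\|_H^2\le Ch^{2-2\nu}$, and also $\sum_ig(x_i)^2\le Ch^{2-2\nu}$. The round is therefore blind with $s^2=ch^{2\nu-2}$, which is of order $T^{-\theta}$.

This completes the proof of Theorem 1. ∎

### A.3 Lower Bound under Small Cumulative Regret

*Proof of Theorem 3.* We build a test function for (3) that nearly vanishes on the Pareto set.

Expand each $f_k$ in the basis of (F3), with independent standard normal coefficients $Z_{k,\alpha}$. The sum $\sum_{k,\alpha}2^{-|\alpha|}Z_{k,\alpha}^2$ has finite mean. Let $\mathcal G'$ be the part of $\mathcal G$ on which this sum is at most $C$ and $\sum_t\min\{1,\operatorname{gap}(x_t)\}\le CT^b$. For large $C$, Markov's inequality gives $\mathbb P(\mathcal G')\ge\mathbb P(\mathcal G)/2$.

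On $\mathcal G'$, Cauchy–Schwarz shows that each $f_k$ extends to an entire function on $\mathbb C^d$ bounded by $Ce^{C|x|^2}$. Bounds of this form are preserved under derivatives, sums and products.

Let $B(x)$ be the $m\times d$ matrix with rows $\nabla(f_k-f_1)(x)$, $k\ge2$. For a unit vector $v\in\mathcal N_t$, define
$$
P=\det(BB^\top)\,I_d-B^\top\operatorname{adj}(BB^\top)B,\qquad g(x)=v^\top P(x)\nabla\bar f(x).
$$
Since $PB^\top=0$, we can replace $\nabla\bar f$ here by any convex combination of the gradients. So $|g|\le C\phi$. By Lemma 9(a) and boundedness of $g$ on $\mathcal X$,
$$
g(x)^2\le C\min\{1,\operatorname{gap}(x)\}.
$$
At $x_t$ we have $Pv=\det(BB^\top)v$, and therefore
$$
v\cdot\nabla g(x_t)=\det(BB^\top)\,v^\top\nabla^2\bar f\,v+v^\top(\partial_vP)\nabla\bar f.
$$
For $f^0$, the matrix $B$ is constant of rank $m$ and $\nabla^2\bar f=-2I_d$. On $\mathcal G$ the first term is thus at most $-c$, and the second is $O(\delta)$. Taking the radius $\delta$ of $\mathcal G$ small gives $|v\cdot\nabla g(x_t)|\ge c$.

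The function $g$ need not belong to $H$, so we truncate it. Write $g(x)=e^{-\sum_ix_i^2/2\ell^2}\sum_\alpha g_\alpha x^\alpha$. Cauchy's estimate on the polydisc of radius $\sqrt n$ gives $|g_\alpha|\le C^nn^{-n/2}$ for $|\alpha|=n\ge1$. Let $\tilde g$ keep the terms with $|\alpha|\le N$. By (F3) and $\alpha!\le n^n$,
$$
\|\tilde g\|_H^2\le C^{N},\qquad\|g-\tilde g\|_{C^1(\mathcal X)}\le\sum_{n>N}C^nn^{-n/2}.
$$
Take $N=\lfloor c\ln T\rfloor$ with $c$ small. Then the first quantity is at most $T^b$ and the second is at most $1/T$.

Using $\tilde g$ in (3) shows that every round is blind on $\mathcal G'$, with $s^2=cT^{-b}$. The dependence of $\tilde g$ on $f$ is harmless, because (3) holds for all elements of $H$ simultaneously. Lemma 10 completes the proof. ∎

*Proof of Corollary 4.* Let $r_t=\max_{\mathcal X}s_{\lambda_t}(f)-s_{\lambda_t}(f(x_t))$. Theorem 1 of Paria et al. (2019) states that MOBO-RS has $\mathbb E\sum_{t\le T}r_t=O(\sqrt{T\gamma_T\ln T})$. For SE this is $\tilde O(\sqrt T)$.

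We have $r_t\ge\operatorname{gap}(x_t)$ in the linear case and $r_t\ge(\min_k\lambda_{t,k})\operatorname{gap}(x_t)$ in the Tchebyshev case. This gives the first item. If $p$ has a bounded density, the expected number of rounds with $\min_k\lambda_{t,k}<T^{-1/4}$ is $O(T^{3/4})$. The other rounds have expected total gap $\tilde O(T^{3/4})$. This gives the second item.

Finally, $(2+qb)/(D+q)<a$ if $D\le2$ and $b<1$, and also if $D=3$ and $b<2/3$. ∎

### A.4 Matching the Oracle

We prove Theorem 2(i). The difficulty is that $f-f'$ may be much larger than the oracle's regret. We use the fact that it is nearly constant over the points that compete for any given trade-off.

For SE, fix a finite $\nu$ with $2(\nu-1)/(2\nu+m)>2/D$. In all cases $a=2/D<1$, and we can choose $\beta$ with
$$
\frac a{2(\nu-1)}<\beta<\min\Big\{\frac1{2\nu+m},\frac a2\Big\}.\tag{9}
$$
Let $h$ be dyadic and of order $T^{-\beta}$. For a small fixed $\eta>0$, set
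$$
\xi=T^{-\eta},\quad\zeta=T^{-\eta^2},\quad T_1=\lceil T^{1-\eta^3}\rceil,\quad L=\ln T_1,\quad w=4Lh^{\nu-1}.
$$
Then $w\le\xi$. Below, the exponent in $\zeta^{-C}$ does not depend on $\eta$.

Write $\mathcal E=\mathcal E(Y)$. Lemma 8(i) gives, for every $t>0$ and every event $\mathcal C$,
$$
\mathbb E[\mathcal E;\mathcal E>t]=\tilde O(t^{1-1/a}/T_1),\qquad
\mathbb E[\mathcal E;\mathcal C]=\tilde O\big(\mathbb P(\mathcal C)^{1-a}T_1^{-a}\big).\tag{10}
$$
The second bound follows from the first by splitting at $t=(\mathbb P(\mathcal C)T_1)^{-a}$.

**Step 1: comparing $f$ and $f'$.** Let $\mathcal B$ be the event that level $h$ is completed and that the conditions defining $\mathcal A$ hold for both $f$ and $f'$. The pairs $(f,\text{data})$ and $(f',\text{data})$ have the same law. So Lemmas 5 and 7 give $\mathbb P(\mathcal B^c)=\tilde O(h^{-2\nu-m}/T_1)$. For small $\eta$,
$$
\delta_T:=\xi\,\mathbb E\mathcal E+w^2/\xi+\mathbb E[\mathcal E;\mathcal E>h^2]+\mathbb E[\mathcal E;\mathcal B^c]=O(T^{-a-\eta/2}).\tag{11}
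$$
Indeed, the first term is $\tilde O(T^{-a-\eta+a\eta^3})$. By (9) and (10), the others are $\tilde O(T^{-a-c+\eta})$ for some $c>0$ that does not depend on $\eta$.

Work on $\mathcal B$, and put $A=A_h$ and $e=f-f'$. The set $A$ contains every point whose gap under $f$ or under $f'$ is at most $h^2$. On $A$ we have $|e_k|\le2Lh^\nu\le\xi$ and $|\nabla e_k|\le w/2$.

Moreover, $e_k$ is $w$-Lipschitz on $A$. For points at distance at least $h$, this follows from the bound on $|e_k|$. If $|x-x'|<h$, their cubes share a point whose coordinates lie between those of $x$ and $x'$. Integrate the gradient along the two segments through that point.

Let $s:\mathbb R^K\to\mathbb R$ be nondecreasing with $s(y+t\mathbf 1)=s(y)+t$, and put $\Delta(x)=\max_{\mathcal X}s(f)-s(f(x))$. Lemma 11 with $u=w/\xi$ gives a variable $\tau\ge0$, depending only on $f$ and $s$, such that $\mathbb E[\xi\tau]\le Cw^2/\xi$ and, on $\mathcal B$,
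$$
|e_k(x)-e_k(x')|\le\xi\big(\Delta(x)+\Delta(x')+\tau\big)\qquad(x,x'\in A).\tag{12}
$$
Every maximizer of $s(f)$ has gap zero and so lies in $A$.

**Step 2: the linear criterion.** Take $s(y)=\lambda\cdot y$. Define $\Delta'$ as $\Delta$, with $f'$ in place of $f$, and let $x'$ minimize $\Delta'$ over $X'$.

If $x'\in A$, apply (12) to $x'$ and a maximizer of $\lambda\cdot f$. This gives $\Delta(x')\le\Delta'(x')+\xi(\Delta(x')+\tau)$. If $x'\notin A$, then $\Delta'(x')>h^2$, while $Y$ contains a point with $\Delta\le\mathcal E$. In both cases
$$
\min_{X'\cup Y}\Delta\le\frac{\Delta'(x')+\xi\tau}{1-\xi}+\mathcal E\cdot\mathbb I\{\mathcal E>h^2\}.
$$
Outside $\mathcal B$ the left side is at most $\mathcal E$. Since $f'$ has the prior law, $\mathbb E\,R(X';f')=\mathcal R^{\rm orc}(T)$. Therefore
$$
\mathbb E\,R(X'\cup Y)\le(1-\xi)^{-1}\mathcal R^{\rm orc}(T)+C\delta_T.\tag{13}
$$

**Step 3: smoothing the other two criteria.** Define
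$$
V_X(y)=\max_{x\in X}\min_k(f_k(x)-y_k),\qquad V=V_{\mathcal X}.
$$
Then $G(X)=\{V_X<0\le V\}$, and $0\le V\le\mathcal E$ on $G(Y)$.

We construct a deterministic weight $W\ge0$ on $\mathbb R^K$ whose supremum, Lipschitz constant and support radius are at most $\zeta^{-C}$. Put $R_W(X)=\int_{G(X)}W$. The difference $R(X)-R_W(X)$ will be the mass of $G(X)$ under a fixed nonnegative measure, so it can only decrease when points are added. It will also satisfy
$$
\mathbb E[R(Y)-R_W(Y)]=\tilde O(\zeta^{1-a}T_1^{-a}).\tag{14}
$$
The event $M>L$ contributes negligibly to (14), so assume $M\le L$.

*Hypervolume.* Let $W(y)$ be the minimum of $1$ and $\zeta^{-1}$ times the $\ell_\infty$-distance from $y$ to the complement of $z+[0,1/\zeta]^K$. The loss $R(Y)-R_W(Y)$ is at most the volume of $G(Y)$ inside
$$
\{z\le y\le L\mathbf 1:\ \min_k(y_k-z_k)\le\zeta\}.
$$
This set has volume $\tilde O(\zeta)$. By Lemma 12, $\mathbb P(0\le V(y)\le t)\le Ct$ for each $y$. So the expected loss is $\tilde O(\zeta t+\mathbb E[\mathcal E;\mathcal E>t])$. Taking $t=(\zeta T_1)^{-a}$ gives (14).

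*Tchebyshev.* Here $R(X)=\iint\mathbb I\{z+t/\lambda\in G(X)\}\,p(\lambda)\,dt\,d\lambda$. Choose a cutoff $\chi(\lambda,t)\in[0,1]$ with Lipschitz constant $O(\zeta^{-2})$ such that

- $\chi=1$ where $\min_k\lambda_k\ge2\zeta$ and $2\zeta^2\le|t|\le1/\zeta$;
- $\chi=0$ unless $\min_k\lambda_k\ge\zeta$ and $\zeta^2\le|t|\le2/\zeta$.

Let $W$ be the density of the image of $\chi p\,dt\,d\lambda$ under $y=z+t/\lambda$. The inverse map is $t=1/\sum_k(y_k-z_k)^{-1}$, $\lambda_k=t/(y_k-z_k)$. Its first two derivatives are at most $\zeta^{-C}$ on the support. Since $p$ is Lipschitz, $W$ has the required bounds.

The weights with $\min_k\lambda_k<2\zeta$ have $p$-mass $O(\zeta)$, so they lose $O(\zeta\,\mathbb E\mathcal E)$. For any other $\lambda$, the values $t$ with $z+t/\lambda\in G(Y)$ form an interval of length at most $\mathcal E$, with right endpoint $\max_{\mathcal X}s_\lambda(f)$. A loss requires $\mathcal E>\zeta^2$ or $|\max_{\mathcal X}s_\lambda(f)|\le3\zeta^2$. By Lemmas 8 and 12, this has probability $O(\zeta)$. Now (10) gives (14).

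**Step 4: transporting the uncovered region.** For $y\in\mathbb R^K$, let $\Delta_y$ and $\tau_y$ be the quantities of Step 1 for $s(y')=\min_k(y'_k-y_k)$. Both are constant as $y$ moves parallel to $\mathbf 1$. On $\mathcal B$, define
$$
\psi_k(y)=\max_{x\in A}\big[e_k(x)-\xi\Delta_y(x)\big],\qquad\Phi(y)=y-\psi(y).
$$
The map $\psi$ is $2\xi$-Lipschitz in $\ell_\infty$. Hence $\Phi$ is a bijection whose inverse enlarges volumes by a factor of at most $(1-2\xi)^{-K}$.

Let $x_y$ attain $V(y)$. Then $\psi(y)\ge e(x_y)$, and $\|\psi(y)\|_\infty\le\xi$. By (12), $\psi_k(y)-e_k(x)\le\xi(\Delta_y(x)+\tau_y)$ for all $x\in A$. Consequently, for $x\in A$ and $t\ge0$,
$$
f'(x)\ge\Phi(y)+t\mathbf 1\quad\Longrightarrow\quad(1-\xi)\Delta_y(x)\le V(y)-t+\xi\tau_y.\tag{15}
$$

Now let $y\in G(X'\cup Y;f)$. Then $f'(x_y)\ge y-e(x_y)\ge\Phi(y)$. So either $\Phi(y)\in G(X';f')$, or $\Phi(y)\le f'(x)$ for some $x\in X'$. The second alternative has two cases.

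- If $x\in A$, then (15) with $t=0$ gives $\Delta_y(x)\le V(y)+2\xi(V(y)+\tau_y)$. Hence $-2\xi(\mathcal E+\tau_y)\le V_{X'}(y)<0$.
- If $x\notin A$, its gap under $f'$ exceeds $h^2$. So some $\tilde x\in A$ has $f'(\tilde x)\ge\Phi(y)+h^2\mathbf 1$. Then (15) gives $h^2-\xi\tau_y\le V(y)\le\mathcal E$.

Both $V$ and $V_{X'}$ decrease at unit rate in the direction $\mathbf 1$. On each line in that direction, the two cases therefore occupy $\ell_\infty$-length at most
$$
2\xi\mathcal E+3\xi\tau_y+\mathcal E\cdot\mathbb I\{\mathcal E>h^2\}.
$$
Integrate over the deterministic family of lines that meet the support of $W$. The expected $W$-mass of the two cases is at most $\zeta^{-C}\delta_T$.

For the remaining $y$ in the support of $W$, use $W(y)\le W(\Phi(y))+\zeta^{-C}\xi$. Their $W$-mass is at most
$$
(1-2\xi)^{-K}R_W(X';f')+\zeta^{-C}\xi\mathcal E.
$$
Outside $\mathcal B$ we have $R_W(X'\cup Y)\le\zeta^{-C}\mathcal E$. Combining these bounds with (14) and $R_W\le R$,
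$$
\mathbb E\,R(X'\cup Y)\le(1-2\xi)^{-K}\mathcal R^{\rm orc}(T)+\zeta^{-C}\delta_T+\tilde O(\zeta^{1-a}T_1^{-a}).\tag{16}
$$

**Step 5: paying for the first $T_1$ evaluations.** Each criterion is the measure of a family of targets that no point of the set reaches. The targets are levels $(\lambda,t)$ of a scalarization, or vectors $y$. A target reached by $X'$ is lost in the random selection with probability at most $T_1/T$. This matters only if $Y$ also misses it. Thus
$$
\mathbb E\,R(X_T)\le\mathbb E\,R(X'\cup Y)+\frac{T_1}T\,\mathbb E\,R(Y).
$$
The last term is $\tilde O(T^{-a-(1-a)\eta^3})$. By (11), the additive errors in (13) and (16) are
$$
O(T^{-a-\eta/2+C\eta^2})+\tilde O(T^{-a-(1-a)\eta^2+a\eta^3}).
$$
For small $\eta$, all of these are $O(T^{-a-c})$. Since $\mathcal R^{\rm orc}(T)\ge cT^{-a}$, Theorem 2(i) follows. ∎

### A.5 Auxiliary Results

The first lemma is a quantitative form of the tilting argument for uniqueness of Gaussian maxima (Kim and Pollard, 1990).

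**Lemma 11.** *Let $s:\mathbb R^K\to\mathbb R$ be nondecreasing with $s(y+t\mathbf 1)=s(y)+t$. Put $\Delta(x)=\max_{\mathcal X}s(f)-s(f(x))$. For $u\in(0,1]$, the variable*
$$
\tau=\max_{x,x'\in\mathcal X}\big[u|x-x'|-\Delta(x)-\Delta(x')\big]\ \ge0
$$
*satisfies $\mathbb E\tau\le Cu^2$, where $C$ does not depend on $s$.*

*Proof.* By (F3), choose $g_1,\dots,g_d\in H$ with $|\nabla(g_i-2\sqrt d\,x_i)|\le1$. Then $|x-x'|\le\max_i|g_i(x)-g_i(x')|$. Writing $\Psi(f)=\max_{\mathcal X}s(f)$, we obtain
$$
\tau\le\sum_i\big[\Psi(f+ug_i\mathbf 1)+\Psi(f-ug_i\mathbf 1)-2\Psi(f)\big].
$$
Indeed, the $i$th term equals $\max_{x,x'}[u(g_i(x)-g_i(x'))-\Delta(x)-\Delta(x')]$, which is nonnegative.

By the Cameron–Martin formula, the expectation of this term is
$$
\mathbb E\Big[(\Psi(f)-\Psi(0))\big(2e^{-u^2\varsigma^2/2}\cosh(uZ)-2\big)\Big],
$$
where $Z$ is a centered Gaussian of variance $\varsigma^2=K\|g_i\|_H^2$. The first factor is at most $M$ in absolute value. The second has mean zero and variance $4(\cosh(u^2\varsigma^2)-1)\le Cu^4$. Cauchy–Schwarz completes the proof. ∎

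**Lemma 12.** *Let $s$ be continuous and nondecreasing, with $s(y+t\mathbf 1)\ge s(y)+\gamma t$ for some $\gamma>0$ and all $t\ge0$. Then $\max_{\mathcal X}s(f)$ lies in any fixed interval of length $t$ with probability at most $Ct/\gamma$.*

*Proof.* Choose $g\in H$ with $g\ge1$ on $\mathcal X$. Write $f=Zg\mathbf 1+f^\perp$, where $Z\sim\mathcal N(0,1/(K\|g\|_H^2))$ is independent of $f^\perp$. Given $f^\perp$, the maximum increases in $Z$ at rate at least $\gamma$. The event therefore confines $Z$ to an interval of length at most $t/\gamma$. ∎
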